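# Representing Every Elliptic Diffusion Exactly with a Discrete-Event Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-event models explain population dynamics through interactions that fire at mass-action rates. Shen, Yang, Gao and Dong stated that the Langevin dynamics of such models can express every $d$-dimensional diffusion with bounded drift and uniformly nondegenerate noise. Their construction uses $2d$ species, Taylor expansions of the coefficients and infinitely fast events, and it fails for mass-action rates. In this paper, we prove that every diffusion with continuous coefficients and positive definite covariance is exactly a mass-action Langevin process after a smooth change of coordinates. No growth condition is needed, the total event rate is finite, and $d+1$ species suffice. We show that $d+1$ is optimal, and that a nonlinear change of coordinates and infinitely many events are both unavoidable. On a bounded region, $O(\varepsilon^{-d/s})$ events with integer stoichiometry and a linear readout approximate $C^s$ coefficients within $\varepsilon$. This count is optimal up to a constant when $d=1$, and up to logarithmic factors in every dimension.

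## 1 Introduction

Gene networks, epidemics and road traffic evolve through many small interactions among individuals, while the data we collect describe whole populations. A discrete-event model connects the two levels by listing the interactions and assigning a rate constant to each. Before fitting such a model, we would like to know which dynamics it can express and how large it has to be. Theorem 1 of Shen, Yang, Gao and Dong [19] addresses the first question for diffusions with bounded drift and uniformly nondegenerate covariance.

In this paper, we replace that theorem with a necessary and sufficient condition, and we also address the second question. Theorem 1 represents every continuous elliptic diffusion with $d+1$ species. Theorem 2 shows that the main features of this representation are forced, and leads to a counterexample to the construction in [19]. Theorems 3 and 4 bound the number of events needed for a given accuracy.

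One line of research studies the expressive power of reaction networks. Hárs and Tóth [8] characterized deterministic mass-action equations. Cappelletti et al. [3] approximated arbitrary distributions on the nonnegative integer lattice, and Briat [2] approximated input-output maps with fading memory. Plesa et al. [17] shaped state-dependent noise using conserved pairs of species and reactions with zero net drift, a device close to ours. Faul, Hoessly and Xia [5] studied identifiability of Langevin dynamics through the cone generated by the first two moments of the jumps. In comparison, we prescribe the entire generator of a diffusion on $\mathbb R^d$ and match it exactly.

A second line of research decomposes positive objects into elementary positive pieces. Motzkin and Wasow [15] decomposed elliptic matrices along lattice directions. Keane and O'Brien [11] expanded continuous functions in nonnegative Bernstein series. Morina [14] and Paes Leme and Schneider [16] extended this to several variables under polynomial lower bounds at the boundary. Our Lemmas 1 and 2 are versions of these known ideas. We add the joint treatment of drift and covariance with no uniform bounds, and a change of coordinates that always produces the boundary condition.

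Finite models lead to approximation by polynomials with nonnegative coefficients. The theorem of Lorentz [13] and its multivariate extension [7] use degree $O(\varepsilon^{-2/s})$, hence $O(\varepsilon^{-2d/s})$ monomials. For Gaussian mixtures, moment matching [6, 12] reduces the number of components, with a logarithmic loss. We combine moment matching with Reznick's kernel method [18, 4] and a product formula of the kind known for Bernstein–Durrmeyer operators [1]. This gives $O(\varepsilon^{-d/s})$ monomials with no logarithmic factor.

## 2 Discrete Event Representation of Diffusion Processes

A **stochastic kinetic model**, or simply a model, has $M$ species and finitely or countably many events. As in [19], event $v$ has reactant and product multiplicities $\alpha_v,\beta_v\in[0,\infty)^M$ and a finite rate constant $c_v>0$. Its *jump* and its *rate* at population vector $z$ are
$$w_v=\beta_v-\alpha_v,\qquad h_v(z)=c_vz^{\alpha_v}=c_v\prod_i z_i^{\alpha_{v,i}}. \tag{1}$$
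Its *order* is $\sum_i\alpha_{v,i}$. The jumps are the columns of the stoichiometric matrix, and $U$ denotes their span.

The **state space** is a set $P=(z^0+U)\cap(0,\infty)^M$ with $z^0\in(0,\infty)^M$, and it is part of the model. We require $\sum_v h_v(1+|w_v|^2)$ to converge locally uniformly on $P$. The model has a *conservation law* if $U\ne\mathbb R^M$.

The **Langevin dynamics** are
$$dz_t=\sum_v w_vh_v(z_t)\,dt+\sum_v w_v\sqrt{h_v(z_t)}\,dW^v_t, \tag{2}$$
where the $W^v$ are independent Brownian motions. The state equation of [19] is the Euler scheme of (2). The drift, covariance and generator are
$$b=\sum_v h_vw_v,\qquad a=\sum_v h_vw_vw_v^\top,\qquad \mathcal A=b\cdot\nabla+\tfrac12\operatorname{tr}(a\nabla^2),$$
with derivatives taken along $U$. Every rate is positive on $P$, so $a(z)$ is positive definite on $U$.

## 3 Methodology

In this section, we first characterize the diffusions that have an exact representation. We then count the events needed for an approximate one.

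### 3.1 Problem Definition

The target is a diffusion on $\mathbb R^d$,
$$dx_t=\mu(x_t)\,dt+\sqrt{\Sigma(x_t)}\,dB_t. \tag{3}$$
Populations are positive, so the target must be read from them through a map. A *readout* is a smooth map $\phi$ from $P$ onto $\mathbb R^d$. It is *regular* if $D\phi$ has rank $d$ everywhere, and *linear* if it is affine. A model *represents* $(\mu,\Sigma)$ if
$$\mathcal A\phi=\mu\circ\phi,\qquad D\phi\,a\,D\phi^\top=\Sigma\circ\phi\qquad\text{on }P. \tag{4}$$
By Itô's formula, $\phi(z_t)$ then has the drift and covariance of (3).

**Theorem 1.** *The following are equivalent.*

1. *Some model represents $(\mu,\Sigma)$ with a regular readout.*
2. *The functions $\mu$ and $\Sigma$ are continuous, and $\Sigma(x)$ is positive definite for every $x$.*
3. *For every $R>0$, the pair is represented by a model with $d+1$ species, integer $\alpha_v$ and rational $\beta_v$. Its state space is the open unit simplex. Its readout is a diffeomorphism that is affine on the preimage of $\{|x|\le R\}$.*

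*In statement 3, the readout maps the weak solutions of (2) onto those of (3), each taken up to its lifetime. In particular, all populations stay positive for as long as $x_t$ has not exploded.*

*Proof sketch.* We write the drift and covariance as a locally finite nonnegative combination of pairs $(w,ww^\top)$, keeping a small part of the covariance in reserve. The reserve lets us make each weight positive and expand it in monomials with nonnegative coefficients. This works exactly when the covariance decays at most polynomially at the boundary of the simplex. A readout that tends to infinity slowly enough guarantees this condition. The complete proof is in the supplementary material.

The next theorem shows what cannot be improved.

**Theorem 2.**

*(a) If a model represents $(\mu,\Sigma)$ with a linear readout, then $\mu$ and $\Sigma$ are constant.*

*(b) Let $\Sigma=I$ and $\mu(x)=m(x_1)e_1$, where $m\not\equiv0$ is smooth with compact support. Every model representing this pair has a conservation law, at least $d+1$ species, and events of unbounded order. In particular, it has infinitely many events.*

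*(c) For $d=1$, no model with two species and integer jumps represents the pair in (b).*

*(d) If a model represents $(\mu,\Sigma)$ with any readout, then $\Sigma$ is positive definite almost everywhere.*

*Proof.* (a) Let $L$ be the linear part of $\phi$. The polyhedron $\overline P$ is the sum of a polytope and the cone $K=U\cap[0,\infty)^M$. Since $\phi$ is onto, all of $\mathbb R^d$ lies within a bounded distance of the closed cone $LK$. Hence $LK=\mathbb R^d$.

Given $x=\phi(z)$ and $\xi\in\mathbb R^d$, choose $r\in K$ with $Lr=\xi$. Then $z+r\in P$, and $\delta_v=h_v(z+r)-h_v(z)\ge0$. Therefore
$$\Sigma(x+\xi)-\Sigma(x)=\sum_v\delta_v(Lw_v)(Lw_v)^\top\succeq0.$$
As $x$ and $\xi$ are arbitrary, $\Sigma$ is constant. Taking traces gives $\delta_vLw_v=0$ for every $v$. So $\mu(x+\xi)-\mu(x)=\sum_v\delta_vLw_v=0$.

(b) We first show that $a$ and $b$ cannot both be real analytic on $P$. Suppose they are, and put
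$$\sigma(t)=\int_0^t\exp\Big(-2\int_0^rm\Big)dr,\qquad F=\sigma\circ\phi_1.$$
By (4), $\mathcal AF=0$ and $\nabla F^\top a\nabla F=\sigma'(\phi_1)^2$. Solutions of a homogeneous linear elliptic equation with analytic coefficients are analytic [9, Section 7.5]. So $\sigma'(\phi_1)^2$ is analytic on the connected set $P$. It is constant on the nonempty open set where $\phi_1$ lies to the right of the support of $m$, hence constant everywhere. Since $\phi_1$ is onto, this forces $m\equiv0$, a contradiction.

If all orders were at most $n$, then $|\zeta^{\alpha_v}|\le(3/2)^nz^{\alpha_v}$ on the complex polydisc $|\zeta_i-z_i|<z_i/2$. The series for $a$ and $b$ would converge uniformly there, and their sums would be analytic.

If there were no conservation law, then $P=(0,\infty)^M$. In the coordinates $y=\log z$, the rates $c_ve^{\alpha_v\cdot y}$ are entire, and their moduli do not depend on $\operatorname{Im}y$. Again $a$ and $b$ would be analytic.

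Thus the orders are unbounded and $M>\dim U$. Finally, (4) gives $\dim U\ge d$.

(c) By (b), $U$ is a line. Some coordinate $z_i$ therefore parameterizes $P$ as an interval with a finite left endpoint. Integer jumps give $|b_i|\le a_{ii}$, so $\mathcal AF=0$ implies $|F''|\le2|F'|$. Hence $F$ is bounded near that endpoint. But $\phi'\neq0$ by (4), so $\phi$ and $\sigma$ are both monotone bijections onto $\mathbb R$. Then $F$ is unbounded at both endpoints, a contradiction.

(d) By (4), $\Sigma$ is positive definite at every regular value of $\phi$. Sard's theorem finishes the proof. ∎

Part (a) points to a gap in [19], where the readout is $(z^+-z^-)/C$. Take $d=1$, $\mu=0$ and $\Sigma(x)=2+\cos x$. This pair is bounded, entire and uniformly elliptic, yet it has no representation with a linear readout.

The infinitely fast annihilation of $z^+$ with $z^-$ in [19] does not help. It leaves the readout unchanged and keeps the state at $(Cx,0)$ for $x>0$. Every other rate (1) is nondecreasing in $x$ there, so the variance would be nondecreasing too. The step that fails is the conversion of Taylor terms into events, because a negative term of a variance cannot be realized by an event.

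If rates may be arbitrary nonnegative functions instead of (1), this difficulty disappears. Lemma 1 below then supplies rates for every continuous elliptic pair.

### 3.2 Approximating Diffusion Dynamics with Finitely Many Events

On a bounded region we can recover linear readouts and integer stoichiometry. We work on $Q=[-1,1]^d$, and other cubes follow by an affine change of variables.

An *$\varepsilon$-model* of $(\mu,\Sigma)$ is a model together with an affine map $\phi(z)=Lz+x^0$ such that $\phi(P)\supset Q$ and
$$|Lb(z)-\mu(\phi(z))|\le\varepsilon,\qquad \|La(z)L^\top-\Sigma(\phi(z))\|\le\varepsilon$$
for all $z\in P$ with $\phi(z)\in Q$.

Fix $s>0$ and $\Lambda\ge2$, and let $k=\lceil s\rceil-1$. The $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder seminorms of those of order $k$. Let $\mathcal F$ be the class of pairs on $\mathbb R^d$ whose entries have $C^s$ norm at most $\Lambda$ and which satisfy $\Sigma\succeq\Lambda^{-1}I$. In the next two theorems, the constants and the meaning of "small" depend only on $d,s,\Lambda$.

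**Theorem 3.**

*(a) Every continuous pair with positive definite $\Sigma$ has a $0$-model with $d+1$ species, integer $\alpha_v,\beta_v$, and finitely many distinct jumps.*

*(b) For small $\varepsilon>0$, every pair in $\mathcal F$ has an $\varepsilon$-model with $d+1$ species, integer $\alpha_v,\beta_v$, and at most $C\varepsilon^{-d/s}$ events. The state space and the map $\phi$ are the same for all pairs in $\mathcal F$.*

*Proof sketch.* Finitely many jumps suffice on a compact set, so we only need to approximate positive scalar rates. We approximate each rate by a polynomial of degree $k\asymp\varepsilon^{-1/s}$, and show that this polynomial has nonnegative coefficients when written in degree $O(k^2/\log k)$. Monomials of that degree have negligible Fourier content beyond frequency $O(k)$. Carathéodory's theorem then removes all but $O(k^d)$ of them. The complete proof is in the supplementary material.

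Let $V(\varepsilon)$ be the least $V$ such that every pair in $\mathcal F$ has an $\varepsilon$-model with at most $V$ events. Here we allow any number of species, real multiplicities of any size, and a map $\phi$ that depends on the pair.

**Theorem 4.** *For small $\varepsilon>0$,*
$$\frac{c\,\varepsilon^{-d/s}}{\log^{d+1}(1/\varepsilon)}\le V(\varepsilon)\le C\varepsilon^{-d/s}.$$
*If all models must share one state space in $\mathbb R^M$ and one map $\phi$, the denominator improves to $M\log(1/\varepsilon)$. If $d=1$, then without any such restriction*
$$c\,\varepsilon^{-1/s}\le V(\varepsilon)\le C\varepsilon^{-1/s}.$$

*Proof sketch.* Each event contributes a bounded log-concave function to the variance. That function is either negligible or close to the exponential of a polynomial of low degree, and we count these functions. When $d=1$, we count sign changes instead. The complete proof is in the supplementary material.

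## 4 Evaluation

Table 1 compares the two representation theorems.

| | Construction in [19] | Theorem 1 |
|---|---|---|
| Drift | bounded | any growth |
| Covariance | uniformly elliptic | positive definite at each point |
| Regularity | convergent Taylor series | continuous |
| Species | $2d$ | $d+1$, optimal |
| Rates | some infinite | finite total rate |
| Readout | linear, which fails in general | smooth, linear on any given ball |

*Table 1: Hypotheses and resources for exact representation.*

The experiments in [19] measure the Kullback–Leibler divergence per Euler step, and our bounds transfer to this measure. For a step $\delta t\le1$, the divergence of a model with coefficients $(\hat\mu,\hat\Sigma)$ from the target is
$$\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)+\tfrac12\,\delta t\,|\Sigma^{-1/2}(\hat\mu-\mu)|^2,$$
where the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\hat\Sigma$.

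This is $O(\varepsilon^2)$ for an $\varepsilon$-model. Conversely, a small divergence $\varepsilon^2$ forces $\|\hat\Sigma-\Sigma\|=O(\varepsilon)$, and the lower bounds in Theorem 4 use only the covariance. Hence the best worst-case divergence over $\mathcal F$ and $Q$ with $V$ events is $O(V^{-2s/d})$. The exponent is sharp for every $d$, and the rate is exact for $d=1$.

## 5 Conclusions

In this paper, we showed that mass-action Langevin dynamics with regular readouts are exactly the continuous elliptic diffusions, and that $d+1$ species are necessary and sufficient to represent them all. We also determined the exponent that governs the size of finite models. A logarithmic gap remains for $d\ge2$. The results concern the Langevin dynamics, and make no claim about the underlying jump process.

## Broader Impact

This work is theoretical. It suggests caution in interpreting learned events. When events of high order are allowed, every continuous elliptic diffusion can be fitted, so a good fit alone does not show that the events occur in the real system.

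## Supplementary Material

### Proof of Theorem 1 through Lemmas 1–3

Let $\Delta=\{z\in(0,\infty)^{d+1}:z_0+\dots+z_d=1\}$, with coordinates $z_1,\dots,z_d$. In these coordinates, $w\in\mathbb R^d$ stands for the jump $(-\sum_iw_i,w)$. If $|w|_1\le1$, all entries of this jump lie in $[-1,1]$. We write
$$\Pi(z)=z_0z_1\cdots z_d,\qquad B_\alpha(z)=\frac{|\alpha|!}{\alpha!}z^\alpha,\qquad E(w)=(w,ww^\top).$$
Let $\mathcal C$ be the open convex cone of pairs consisting of a vector in $\mathbb R^d$ and a positive definite $d\times d$ matrix.

**Lemma 1.** *There are vectors $w_j\in\mathbb Q^d$ with $|w_j|_1\le1$, and smooth functions $\lambda_j:\mathcal C\to[0,\infty)$ with compact, locally finite supports, such that $y=\sum_j\lambda_j(y)E(w_j)$ for all $y\in\mathcal C$.*

*Proof.* Let $\mathcal K$ be the convex cone generated by the $E(w)$ with $w$ rational and $|w|_1\le1$. For every real $w$ with $|w|_1\le1$, the closure of $\mathcal K$ contains
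$$(0,ww^\top)=\tfrac12\big(E(w)+E(-w)\big)\qquad\text{and}\qquad(w,0)=\lim_{t\downarrow0}E(tw)/t.$$
So the closure contains $\mathcal C$. A finite-dimensional convex set has the same interior as its closure, hence $\mathcal C\subset\mathcal K$.

Each point of $\mathcal C$ is interior to a simplex with vertices in $\mathcal C$. Write each vertex as a finite nonnegative combination of the $E(w)$. Barycentric coordinates then give a representation with nonnegative affine weights on that simplex. Glue these representations with a smooth, locally finite partition of unity with compact supports. ∎

**Lemma 2.** *Every continuous $g>0$ on $\overline\Delta$ is a uniformly convergent sum of monomials in $z_0,\dots,z_d$ with nonnegative coefficients.*

*Proof.* The Bernstein polynomials $\sum_{|\alpha|=n}\frac12g(\alpha/n)B_\alpha$ converge uniformly to $g/2$. So one of them, $q$, satisfies $g/4\le g-q\le3g/4$. Repeat the argument with $g-q$. After $k$ steps, the remainder is positive and at most $(3/4)^kg$. ∎

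**Lemma 3.** *A continuous map $(b,a):\Delta\to\mathcal C$ is the drift and covariance of a model with state space $\Delta$ if and only if $a\succeq2c\,\Pi^mI$ for some $c>0$ and some integer $m\ge1$. The model can be chosen with integer $\alpha_v$ and rational $\beta_v$.*

*Proof.* For necessity, choose $d$ events with independent jumps. They satisfy $z^{\alpha_v}\ge\Pi^m$ when $m$ bounds all their exponents.

For sufficiency, apply Lemma 1 to $(b,a-c\Pi^mI)$. Multiply the weights by a locally finite partition of unity on $\Delta$ with compact supports. After reindexing,
$$(b,\;a-c\Pi^mI)=\sum_jf_jE(w_j),$$
where the $f_j\ge0$ are continuous, with compact and locally finite supports in $\Delta$.

Choose $\eta_j>0$ with $\sum_j\eta_j\le c/2$, and put
$$y_*=(0,cI)-\sum_j\eta_jE(w_j).$$
Its matrix part is at least $cI/2$, so $y_*\in\mathcal C$. By Lemma 1, it is a finite nonnegative combination $\sum_l\kappa_lE(w'_l)$. Therefore
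$$(b,a)=\sum_j\Pi^m\Big(\frac{f_j}{\Pi^m}+\eta_j\Big)E(w_j)+\sum_l\kappa_l\Pi^mE(w'_l). \tag{5}$$

Each function in parentheses extends to a positive continuous function on $\overline\Delta$. Expand it by Lemma 2, and let every nonzero monomial in (5) be an event with the indicated jump. All exponents are integers and are at least $m\ge1$. So each $\beta_v$ is rational and nonnegative. The jumps span $\mathbb R^d$ because $a$ is positive definite.

The total rate is $\sum_jf_j+(\sum_j\eta_j+\sum_l\kappa_l)\Pi^m$, which is finite and continuous. By Dini's theorem, the series of rates converges locally uniformly. The jumps are bounded, so the convergence requirement of Section 2 holds. ∎

*Proof of Theorem 1.* Statement 3 implies statement 1. Assume statement 1. The left sides of (4) are continuous, and a regular readout has smooth local right inverses. So $\mu$ and $\Sigma$ are continuous. Since $a$ is positive definite on $U$ and $D\phi$ has rank $d$, the matrix $\Sigma$ is positive definite. It remains to derive statement 3 from statement 2.

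**The readout.** On $\Delta$, put
$$u=\Big(z_i-\frac1{d+1}\Big)_{i=1}^d,\qquad G=-\sum_{i=0}^d\log\big((d+1)z_i\big).$$
The function $G$ is convex, has minimum $0$ at $u=0$, and tends to infinity at the boundary. We have
$$|u|\le1,\qquad u\cdot\nabla G\ge0,\qquad e^{-G}\ge\Pi,\qquad G\le1/\Pi,\qquad|\nabla G|\le\sqrt d/\Pi.$$

Choose $\rho_0>0$ so large that $\{\rho_0u:G\le1\}$ contains $\{|x|\le R\}$. Let $\ell(r)>0$ be the minimum over $|x|\le r$ of the least eigenvalue of $\Sigma(x)$. Choose numbers $t_1\ge1$ and $t_{k+1}\ge t_k+2$ with
$$e^{-t_k}\le\ell(\rho_0+k)\qquad(k\ge1).$$
Take a smooth function $\rho$ with $0\le\rho'\le1$, equal to $\rho_0$ on $[0,t_1]$, and with $\rho(t_{k+1})=\rho_0+k$. Define
$$\phi(z)=\rho(G(z))\,u.$$

Along each ray from $u=0$, the length $|\phi|$ increases strictly from $0$ to $\infty$. So $\phi$ is a bijection onto $\mathbb R^d$. Its Jacobian $J=\rho I+\rho'u\nabla G^\top$ has determinant $\rho^{d-1}(\rho+\rho'u\cdot\nabla G)>0$. Hence $\phi$ is a diffeomorphism. It is affine on $\{G\le1\}$, which contains the preimage of the given ball. Moreover,
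$$\|J\|\le(\rho_0+1+\sqrt d)/\Pi. \tag{6}$$

**The events.** If $G(z)\in[t_k,t_{k+1}]$, then $|\phi(z)|\le\rho_0+k$. The least eigenvalue of $\Sigma(\phi(z))$ is then at least $e^{-t_k}\ge e^{-G}\ge\Pi$. If $G(z)\le t_1$, it is at least $\ell(\rho_0)$. Thus
$$\Sigma\circ\phi\succeq\min(1,\ell(\rho_0))\,\Pi I. \tag{7}$$
Define the continuous functions
$$a=J^{-1}(\Sigma\circ\phi)J^{-\top},\qquad b=J^{-1}\Big(\mu\circ\phi-\tfrac12\big(\operatorname{tr}(a\nabla^2\phi_i)\big)_{i=1}^d\Big).$$
They satisfy (4). By (6) and (7), $a\succeq2c\,\Pi^3I$ for some $c>0$. Lemma 3 now gives the model.

**The paths.** If $z_t$ solves (2), then Itô's formula and Lévy's characterization show that $\phi(z_t)$ is a weak solution of (3).

Conversely, let $x_t$ solve (3), and put $z_t=\phi^{-1}(x_t)$. By Itô's formula, $dz_t=b(z_t)dt+dN_t$, where $N$ is a continuous local martingale with $d\langle N\rangle_t=a(z_t)dt$. Define $\Gamma(z):\ell^2\to\mathbb R^d$ by $\Gamma e_v=\sqrt{h_v}\,w_v$. Then $\Gamma\Gamma^*=a$, and $\Gamma^*a^{-1}\Gamma$ is an orthogonal projection.

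Extend the probability space by an independent sequence $W'$ of independent Brownian motions, and set
$$dW=\Gamma^*a^{-1}dN+(I-\Gamma^*a^{-1}\Gamma)\,dW'.$$
After the lifetime, set $dW=dW'$. The coordinates of $W$ have covariations $\delta_{vv'}t$, so they are independent Brownian motions. Finally $\Gamma\,dW=dN$, which is (2). ∎

### Proof of Theorem 3 through Lemma 4

**Lemma 4.** *Let $\|f\|_{C^s(\mathbb R^d)}\le A$, and let $f\ge1/A$ on $\overline\Delta$. For every power of two $k\ge k_0$, there is a polynomial $q(z_0,\dots,z_d)$ with nonnegative coefficients and at most $Ck^d$ monomials such that $|f-q|\le Ck^{-s}$ on $\overline\Delta$. The constants $C$ and $k_0$ depend only on $d,s,A$.*

*Proof.* All norms are sup norms or the associated operator norms. Let $\mathcal P_j$ be the space of polynomial functions of degree at most $j$ on $\overline\Delta$. By the multivariate Jackson theorem [20], there are $p_j\in\mathcal P_j$ with $\|f-p_j\|\le Cj^{-s}$. Put
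$$n=\lceil4dk^2/(s\log k)\rceil.$$

**Step 1: an operator that produces nonnegative coefficients.** Substitute $z_i=y_i^2$, with $y$ on the unit sphere $S^d$. Then $\mathcal P_j$ becomes the space of polynomial functions on $S^d$ of degree at most $2j$ that are even in each coordinate. Define
$$T_lg(y)=\frac{\int_{S^d}(y\cdot\omega)^{2l}g(\omega)\,d\omega}{\int_{S^d}(y\cdot\omega)^{2l}\,d\omega}.$$
Suppose $g\ge0$ is even in each coordinate. When we expand the kernel, every term with an odd exponent integrates to zero. So $T_lg$ is a homogeneous polynomial of degree $l$ in $z$ with nonnegative coefficients.

The operator $T_l$ and the spherical Laplacian $\mathcal L$ act as scalars on spherical harmonics of each degree, and they commute with sign changes. Hence both preserve $\mathcal P_j$. Also $T_l\to I$ on $\mathcal P_j$ as $l\to\infty$, because the kernel concentrates at $\pm y$.

**Step 2: its inverse.** The value $\mathcal Lg(y)$ is the sum of the second derivatives of $g$ along $d$ orthogonal great circles. Bernstein's inequality for trigonometric polynomials therefore gives $\|\mathcal L\|\le4dj^2$ on $\mathcal P_j$.

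Put $\gamma_l=2l(2l+d-1)\ge4l^2$. Direct differentiation gives
$$\mathcal L(y\cdot\omega)^{2l}=2l(2l-1)(y\cdot\omega)^{2l-2}-\gamma_l(y\cdot\omega)^{2l}.$$
So $(I+\mathcal L/\gamma_l)T_l$ is a multiple of $T_{l-1}$. Both operators fix constants, so they are equal.

Let $j\le k$ and $l>n$. For large $k$, we have $\|\mathcal L/\gamma_l\|\le dj^2/l^2\le1/2$ on $\mathcal P_j$. Hence $\|(I+\mathcal L/\gamma_l)^{-1}-I\|\le2dj^2/l^2$. Let $N\to\infty$ in
$$T_N=\prod_{l=n+1}^N(I+\mathcal L/\gamma_l)^{-1}\,T_n.$$
Since $\sum_{l>n}l^{-2}\le1/n$, we find that $T_n$ is invertible on $\mathcal P_j$, with
$$\|T_n^{-1}-I\|_{\mathcal P_j}\le e^{2dj^2/n}-1. \tag{8}$$

**Step 3: positivity.** Write $p_k=p_1+\sum_{j=2,4,\dots,k}(p_j-p_{j/2})$. The term of index $j$ lies in $\mathcal P_j$ and has norm at most $Cj^{-s}$. By (8),
$$\|T_n^{-1}p_k-p_k\|\le C\sum_{j=1,2,4,\dots,k}j^{-s}\big(e^{2dj^2/n}-1\big).$$
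The terms with $j\le k^{3/4}$ contribute $O(k^{-1/2}\log k)$. Since $e^{2dk^2/n}\le k^{s/2}$, the others contribute $O(k^{-s/4})$. So $T_n^{-1}p_k>0$ for large $k$. Step 1 now gives
$$p_k=\sum_{|\alpha|=n}c_\alpha B_\alpha,\qquad c_\alpha\ge0.$$
Each $B_\alpha$ has mean $\binom{n+d}{d}^{-1}$ over $\Delta$, so $\sum_\alpha c_\alpha\le Cn^d$.

**Step 4: removing monomials.** Map the torus $(\mathbb R/2\pi\mathbb Z)^d$ onto $\overline\Delta$ by
$$z_j(\theta)=\cos^2\frac{\theta_j}2\prod_{l<j}\sin^2\frac{\theta_l}2\quad(1\le j\le d),\qquad z_0(\theta)=\prod_{l\le d}\sin^2\frac{\theta_l}2.$$
Then $B_\alpha(z(\theta))$ is a real trigonometric polynomial of degree at most $n$ in each variable.

For real $t$ and $\xi$, we have $|\cos\frac{t+i\xi}2|^2+|\sin\frac{t+i\xi}2|^2=\cosh\xi$. Induction on $d$ gives, for $\xi\in\mathbb R^d$,
$$\sum_j|z_j(\theta+i\xi)|\le\prod_l\cosh\xi_l\le e^{|\xi|^2/2}.$$
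By the multinomial theorem, $|B_\alpha(z(\theta+i\xi))|\le e^{n|\xi|^2/2}$. Shifting the contour to $\xi=-\nu/n$ bounds the Fourier coefficient of $B_\alpha(z(\theta))$ at $\nu\in\mathbb Z^d$ by $e^{-|\nu|^2/(2n)}$.

Fix an integer $K$. The sum of the weights and the Fourier coefficients with $|\nu|_\infty\le K$ amount to $(2K+1)^d+1$ real linear functionals of $(c_\alpha)$. By Carathéodory's theorem for cones, there are weights $c'_\alpha\ge0$ that give the same values and have at most that many nonzero entries. For $q=\sum_\alpha c'_\alpha B_\alpha$, we obtain
$$\|q-p_k\|\le Cn^d(2n+1)^de^{-K^2/(2n)}.$$

For large $k$, we have $n\le8dk^2/(s\log k)\le k^2$. Take $K=K_0k$, where $K_0$ is an integer with $K_0^2s/(16d)\ge4d+s$. The right side is then at most $Ck^{-s}$, and $q$ has $O(k^d)$ monomials. ∎

*Proof of Theorem 3.* Let $u$ be as in the proof of Theorem 1, and use $\phi=\rho_0u$ with $\rho_0=2d(d+1)$. Then $Q'=\phi^{-1}(Q)$ is a compact subset of $\Delta$. The coefficients to be matched on $Q'$ are
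$$y(z)=\big(\rho_0^{-1}\mu(\phi(z)),\ \rho_0^{-2}\Sigma(\phi(z))\big).$$
On $\overline\Delta$, they take values in a compact set $Y\subset\mathcal C$. In case (b), $Y$ can be chosen to depend only on $d$ and $\Lambda$.

Let $Y'\subset\mathcal C$ be a compact neighborhood of $Y$. Let $\mathcal J$ be the finite set of indices in Lemma 1 for which the support of $\lambda_j$ meets $Y'$. Put $e=\sum_{j\in\mathcal J}E(w_j)$, and choose $\eta\in(0,1)$ with $Y-\eta e\subset Y'$. Then
$$y=\sum_{j\in\mathcal J}f_jE(w_j),\qquad f_j=\lambda_j(y-\eta e)+\eta\ge\eta.$$

Let $\Omega\ge1$ be a common denominator of these $w_j$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $Q'$ and has compact support in $\Delta$. Put
$$g_j=\chi f_j\Pi^{-\Omega}+1-\chi\ge\eta.$$
In case (a), let $q_j$ be the series for $g_j$ from Lemma 2. In case (b), the $g_j$ have uniformly bounded $C^s$ norms, and we let $q_j$ be the polynomial from Lemma 4.

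Make each monomial of $\Pi^\Omega q_j$ an event with jump $w_j$. On $Q'$, the resulting coefficients equal $y$ in case (a). In case (b), they are within $Ck^{-s}$ of $y$, and there are $O(k^d)$ events. We choose $k\asymp\varepsilon^{-1/s}$ large enough.

Finally, multiply all populations and jumps by $\Omega$, divide each rate constant by $\Omega^{|\alpha_v|}$, and replace $\phi(z)$ by $\phi(z/\Omega)$. The drift and covariance of the readout do not change. The jumps become integer vectors with entries in $[-\Omega,\Omega]$. Every exponent is at least $\Omega$, so every $\beta_v$ is a nonnegative integer vector. ∎

### Proof of Theorem 4

The upper bounds follow from Theorem 3. For the lower bounds, we use targets $\mu=0$, $\Sigma=(1+f)I$ with $\|f\|_{C^s}\le1/2$. These belong to $\mathcal F$.

**The contribution of one event.** Consider an $\varepsilon$-model with at most $V$ events, where $\varepsilon\le1/2$. Fix a simplex in $Q$ that contains a cube $[-2r,2r]^d$, where $r=r(d)>0$. For $d=1$, take $Q$ itself and $r=1/2$.

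Lift the vertices of this simplex to $P$ and interpolate. Since $P$ is convex, this gives an affine map $x\mapsto z(x)\in P$ with $\phi(z(x))=x$. Write $z_i(x)=z_i(0)(1+u_i\cdot x)$. Positivity gives $|u_i\cdot x|\le1/2$ on $Q_r=[-r,r]^d$.

Let $F(x)$ be the $(1,1)$ entry of $La(z(x))L^\top$. Then $|F-1-f|\le\varepsilon$ on $Q_r$. Moreover, $F$ is a sum of at most $V$ terms
$$g=\kappa e^\psi,\qquad\psi(x)=\sum_i\alpha_i\log(1+u_i\cdot x),\qquad\kappa>0.$$
Each term satisfies $0<g\le2$ on $Q_r$.

For each term, put $H=\sum_i\alpha_i|u_i|^2$. For some coordinate $l$, we have $-\partial_l^2\psi\ge4H/(9d)$ throughout $Q_r$. On any segment of $Q_r$ in that direction, let $t_0$ be a maximizer of $g$. Strong concavity gives
$$g(t)\le2\exp\big(-2H(t-t_0)^2/(9d)\big). \tag{9}$$

**General dimension.** Let $V=V(\varepsilon)$. We may assume $V\le\varepsilon^{-d/s}$. Put
$$\eta=\varepsilon/V,\qquad q=\lfloor c_0\varepsilon^{-1/s}\rfloor,\qquad N=4q\lceil1/\eta\rceil,$$
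where $c_0\le1$ is chosen below. Divide $Q_r$ into $N^d$ equal cubes. Let $\|\cdot\|_*$ denote the average absolute value over their centers. We approximate every possible term $g$ in this norm by a member of one finite set.

If $H>\eta^{-2}$, then (9) gives $\|g\|_*\le C_d(N^{-1}+H^{-1/2})\le2C_d\eta$. We replace $g$ by $0$.

If $H\le\eta^{-2}$, truncate each logarithmic series at degree $D$. On $Q_r$, the error in $\psi$ is at most
$$2^{1-D}\sum_i\alpha_i(u_i\cdot x)^2\le2^{1-D}dr^2\eta^{-2}.$$
This is at most $\eta$ for a suitable $D=O(\log(1/\varepsilon))$. So there is a polynomial $p$ of degree at most $D$ with $|g-e^p|\le4\eta$ and $e^p\le6$. At each center, round $e^p$ down to a multiple of $\eta$.

The rounded vector is determined by the signs of $p(x)-\log(j\eta)$, where $x$ is a center and $1\le j\le6/\eta$. These are $T\le6N^d/\eta$ affine functions of $p$, which ranges over a space of dimension $D_0=\binom{D+d}{d}$. An arrangement of $T$ hyperplanes in dimension $D_0$ has at most $(2T+1)^{D_0}$ faces.

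Hence every term is within $C_1\eta$ of a member of a fixed set $\mathcal G$ that contains $0$, where $C_1$ depends only on $d$ and
$$\log|\mathcal G|\le CD_0\log(1/\varepsilon).$$
Consequently, each of our functions $1+f$ lies within $(C_1+1)\varepsilon$ of one of at most $|\mathcal G|^V$ fixed vectors.

We now construct many separated targets. Divide $Q_r$ into $m=q^d$ equal cells. Fix a smooth bump with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $\chi_j$ be its rescaled copy in cell $j$. For $\omega\in\{0,1\}^m$, put
$$f_\omega=A\varepsilon\sum_j\omega_j\chi_j,\qquad A=2^{d+5}(C_1+1).$$
Then $\|f_\omega\|_{C^s}\le CA\varepsilon q^s\le1/2$, provided $c_0$ is small enough.

For $m\ge8$, the Varshamov–Gilbert bound [21, Lemma 2.9] gives at least $2^{m/8}$ words at mutual Hamming distance at least $m/8$. The corresponding functions are separated in $\|\cdot\|_*$ by at least $A\varepsilon2^{-d-3}=4(C_1+1)\varepsilon$. Therefore $|\mathcal G|^V\ge2^{m/8}$, and
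$$V\ge\frac{c\,\varepsilon^{-d/s}}{D_0\log(1/\varepsilon)}.$$
Since $D_0=O(\log^d(1/\varepsilon))$, the first lower bound follows.

If all models share $P$ and $\phi$, we use the same lift for all of them. Every $\log g$ then lies in the span of $1,\log z_1(x),\dots,\log z_M(x)$. We round $g$ directly, and the same count applies with $D_0\le M+1$.

**Dimension one.** We use the following result of Kalai, Moitra and Valiant [10]: a nonzero linear combination of $T$ univariate Gaussian densities with distinct variances has at most $2(T-1)$ real zeros.

Take $f(t)=2\varepsilon\cos(\pi t/\delta)$ with $\delta=C_0\varepsilon^{1/s}$. For large $C_0$, we have $\|f\|_{C^s}\le1/2$. At each point $j\delta$ in $\mathcal I=[-1/4,1/4]$, the function $F-1$ has sign $(-1)^j$ and modulus at least $\varepsilon$. We may assume $V\le1/\delta$. Note that $|u_i|\le1$.

*Terms with $H\le1/\delta$.* For $|t|\le1/2$ and real $\xi$,
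$$|g(t+i\xi)|=g(t)\prod_j\Big(1+\frac{u_j^2\xi^2}{(1+u_jt)^2}\Big)^{\alpha_j/2}\le g(t)e^{2H\xi^2}.$$
So the sum of these terms is holomorphic and bounded by $2e^2$ for $|t|<1/2$ and $|\xi|<\sqrt\delta$. This rectangle contains the Bernstein ellipse of $\mathcal I$ with parameter $1+\sqrt\delta$.

By Bernstein's theorem [20], some polynomial of degree $n$ approximates the sum on $\mathcal I$ within $4e^2\delta^{-1/2}(1+\sqrt\delta)^{-n}$. This is at most $\varepsilon/4$ for some
$$n=O(\delta^{-1/2}\log(1/\varepsilon))=o(1/\delta).$$

*Terms with $H>1/\delta$.* Fix an integer $D>6(s+1)$. Let $t_0$ maximize $g$ on $[-1/2,1/2]$, and put $\tau=t-t_0$. If $t_0$ is an endpoint, then (9) gives $g\le2e^{-H/72}\le C_D\delta^{D/6}$ on $\mathcal I$, and we discard the term.

Otherwise $\psi'(t_0)=0$, and
$$g(t)=g(t_0)e^{-\gamma\tau^2/2}e^{\varrho(\tau)},\qquad\gamma=-\psi''(t_0)\ge4H/9.$$
Here $\varrho$ is the Taylor remainder of $\psi$ after its quadratic term. Since $|u_j/(1+u_jt_0)|\le2|u_j|\le2$, the logarithmic series gives $|\varrho(\tau)|\le8H|\tau|^3$ for complex $|\tau|\le1/4$. For small $\delta$, it follows that $|e^\varrho|\le e^8$ on $|\tau|\le H^{-1/3}$.

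Let $p$ be the Taylor polynomial of $e^\varrho$ of degree $D-1$, and put $\zeta=|\tau|H^{1/3}$. Cauchy's estimates give $|e^\varrho-p|\le C\zeta^D$ when $\zeta\le1/2$, and $1+|p|\le C_D\zeta^D$ when $\zeta>1/2$. Using (9) in the second case, we obtain on $\mathcal I$
$$\big|g(t)-g(t_0)e^{-\gamma\tau^2/2}p(\tau)\big|\le C_D\zeta^De^{-2H\tau^2/9}\le C'_DH^{-D/6}\le C'_D\delta^{D/6}.$$
There are at most $1/\delta$ terms, so their total error is $O(\delta^{D/6-1})=o(\varepsilon)$.

*Counting zeros.* For small $\varepsilon$, we have approximated $F-1$ within $\varepsilon/2$ on $\mathcal I$. The approximant is a polynomial of degree at most $n$, plus at most $V$ Gaussians, each multiplied by a polynomial of degree less than $D$.

A Gaussian times a polynomial of degree less than $D$ is a combination of the derivatives of that Gaussian of orders $0,\dots,D-1$. By finite differences, it is a uniform limit on $\mathcal I$ of combinations of $D$ translates. Likewise, after multiplication by a very wide Gaussian, the polynomial of degree at most $n$ is a limit of combinations of $n+1$ Gaussians. A final small perturbation makes all variances distinct.

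Thus some combination of at most $n+1+DV$ Gaussians with distinct variances lies within $3\varepsilon/4$ of $F-1$ on $\mathcal I$. It alternates in sign at the points $j\delta$, so it has at least $1/(2\delta)-2$ zeros. By [10],
$$2(n+DV)\ge\frac1{2\delta}-2.$$
Since $n=o(1/\delta)$, we conclude that $V\ge c\,\varepsilon^{-1/s}$. ∎
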